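# Trading Data Freshness for Update Cost Without Knowing the Request Rate: Stateless Policies and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete-time information-update system in which a server answers Bernoulli requests. It either pays an update cost $p$ or incurs a staleness cost that grows with the Age-of-Information (AoI). Liu et al. proved that a threshold on the AoI is optimal, but their threshold depends on the request rate. We ask how close a *stateless* policy, which neither knows the rate nor records requests, can come to this optimum at all rates simultaneously. For linear staleness cost, every fixed threshold loses a factor $\Omega(p^{1/6})$. In contrast, for every non-decreasing staleness cost that eventually reaches $p$, we construct a randomized stateless policy that loses at most $3/2$. For linear cost we achieve $2/\sqrt\pi\approx1.128$ for every $p$, and prove that this constant is optimal as $p\to\infty$. Finally, for power-law costs, large $p$, and a widening range of rates at which each update serves many requests, we find the exact limiting loss when a fixed number of requests may be recorded between updates.

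## I. Introduction

Crowdsensing applications, market data services and web caches answer queries from a local copy of remote data. Refreshing the copy is costly, and so is serving it when it is old. Liu, Li, Zheng, Hou and Ji [1] modeled this tradeoff by a fixed update cost and a staleness cost that depends on the AoI. For Bernoulli requests, they showed that it is optimal to update when a request finds the AoI at or above a threshold.

This policy needs only the timestamp of the local copy, and a request that causes no update changes nothing at the server. However, the threshold must be tuned to the request rate. A cache holds many items of very different popularity, and estimating each rate requires per-item statistics. We ask how far the result of [1] can be strengthened by removing knowledge of the rate while keeping the policy stateless.

The key is to replace the threshold by a sparse set of *trigger ages*, and to update when a request arrives at one of them. A popular item is caught at an early trigger, whereas an unpopular item passes many triggers unnoticed. The update interval thus adapts to a rate that is never estimated.

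Our contributions are as follows. Losses are measured against the optimal policy of [1], which knows the rate.

*First*, we show that for linear staleness cost, any threshold chosen without the rate, even at random, loses a factor $\Omega(p^{1/6})$.

*Second*, for every non-decreasing staleness cost that reaches $p$, we give a stateless policy that loses at most $3/2$ at every rate. It is assembled from the optimal thresholds of [1].

*Third*, for linear staleness cost and every $p$, we give a stateless policy that loses at most $2/\sqrt\pi$ at every rate.

*Finally*, we prove a matching lower bound as $p\to\infty$. More generally, suppose the staleness cost is $\Delta^\beta$, and the server may record $n-1$ requests between updates and forgets them at each update. Over a widening range of rates at which each update serves many requests, the best loss tends to $n^\gamma\Gamma(n)/\Gamma(n+\gamma)$, where $\gamma=1/(\beta+1)$.

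Section II reviews related work and Section III gives the model. Sections IV–VII present the four results, and Section VIII concludes. The longer proofs are in the Appendix.

## II. Related Work

The closest work is [1], whose model and benchmark we use. Abolhassani et al. [2] obtained a similar threshold structure for pull-based edge caching. In both, the optimal threshold depends on the request rate.

Another line of research handles uncertainty in AoI problems by online learning [3], [4] or competitive analysis [5]. These algorithms maintain estimates or other state. In our model, too, a server that keeps statistics can learn a fixed rate. Our question is what is achievable without them.

Memoryless randomized algorithms are classical in online computation [6]. Meyerson's facility location rule [7], transposed to our model, updates with probability $\min\{1,f(\Delta)/p\}$, where $f(\Delta)$ is the staleness cost. His argument gives a factor of 2 here. Indeed, within each update interval of a comparison policy, the rule pays at most $2p$ in expectation up to its first update, and at most twice the comparison staleness afterwards. This is the best earlier stateless guarantee that we know of. It holds for arbitrary requests, whereas our smaller constants use the Bernoulli assumption. Vattani et al. [8] designed a stateless, rate-independent early expiration rule for a different objective, the prevention of cache stampedes.

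Our proofs borrow three standard ideas from statistics: inverse binomial sampling [9], Rao–Blackwellization, and log-uniform priors for minimax problems with an unknown scale [10]. To our knowledge, the policies and bounds below are new.

## III. System Model and Problem Formulation

In each time-slot a request arrives independently with probability $\lambda\in(0,1]$. We write $m=1/\lambda$. The AoI grows by one per slot and drops to zero upon an update, which costs $p>0$. A request served at AoI $\Delta$ costs $f(\Delta)$, where $f$ is non-decreasing and $f(0)=0$. The server may update before replying. As in [1], we assume that $f(\Delta)\ge p$ for some $\Delta$. Let $C^\sigma(\lambda)$ be the long-term average cost per request of policy $\sigma$.

The threshold policy with parameter $\tau$ updates when a request finds $\Delta\ge\tau$. By [1, Theorems 1 and 2], the optimal online cost for a known rate is attained by such a policy and equals

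$$C^*(\lambda)=\min_{\tau\ge1}\frac{p+\lambda\sum_{t=1}^{\tau-1}f(t)}{1+\lambda(\tau-1)}.\tag{1}$$

We use (1) as the benchmark at $\lambda=1$ as well.

For $0\le x\le p$, let $\phi(x)=\sum_{t\ge1}(x-f(t))^+$. This function is convex and $\phi(0)=0$, so $\phi(x)/x$ is non-decreasing. The fraction in (1) is at most $x$ exactly when $\lambda\sum_{1\le t<\tau}(x-f(t))\ge p-x$. Hence $C^*(\lambda)$ is the unique root $c$ of

$$\lambda\phi(c)=p-c,\tag{2}$$

and $\tau^*(\lambda)=\min\{t\ge1:f(t)\ge C^*(\lambda)\}$ is an optimal threshold.

**Definition 1 (Stateless Policies).** After each update, a stateless policy draws an infinite set $\mathcal A=\{t_1<t_2<\cdots\}$ of positive integers, called triggers, independently of the past. It next updates at the first request that finds the AoI in $\mathcal A$. The law of $\mathcal A$ may depend on $f$ and $p$, but not on $\lambda$.

A threshold corresponds to $\mathcal A=\{\tau,\tau+1,\dots\}$. A policy that updates with probability $q(\Delta)$ at each request corresponds to including the ages independently.

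We call an update interval a *cycle*, and consider only policies whose cycle length $T$ has finite mean. By the renewal reward theorem, $C^\sigma(\lambda)$ is the expected cost of a cycle divided by its expected number of requests, $\lambda\mathbb ET$. For a stateless policy, $T=t_K$, where $K$ is geometric with mean $m$ and independent of $\mathcal A$.

Our objective is to minimize

$$\mathcal R(\sigma)=\sup_{0<\lambda\le1}\frac{C^\sigma(\lambda)}{C^*(\lambda)}.$$

## IV. Limits of Threshold-based Policies

We first show that the threshold structure must be abandoned.

**Lemma 1.** *Let $f(\Delta)=\Delta$ and $p\ge1$. If $\sigma$ draws a threshold in each cycle from a law that does not depend on $\lambda$, then $\mathcal R(\sigma)\ge p^{1/6}/\sqrt8$.*

*Proof.* Since $\phi(c)\ge c(c-1)/2$, Eq. (2) gives $C^*(\lambda)\le\sqrt{2p/\lambda}$. With $x=\mathbb E\tau-1$, Jensen's inequality gives

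$$C^\sigma(\lambda)\ge\frac{p+\lambda x(x+1)/2}{1+\lambda x}.$$

If $x\ge p^{2/3}$, take $\lambda=1$, where $C^\sigma\ge x/2$. Otherwise take $\lambda=p^{-2/3}$, where $C^\sigma\ge p/2$. ∎

## V. A Stateless Policy for General Staleness Costs

Although no single threshold works, the optimal thresholds for different rates can be combined. Let $t_0=0$ and

$$t_k=\max\Big\{t_{k-1}+1,\ \tau^*\Big(\frac{2}{3k}\Big)\Big\},\qquad k\ge1.\tag{3}$$

**Theorem 1.** *Let $f$ and $p$ be as in Section III. Let $\sigma$ update at a request with probability one if the AoI $\Delta$ is one of the ages (3), and with probability $f(\Delta)/(3p)$ otherwise. Then $\mathcal R(\sigma)\le3/2$.*

The proof is in Appendix A, and its idea is as follows. Reaching $t_k$ without an update suggests a rate of order $1/k$ or less. The ages (3) are sparse enough to make premature updates cheap, and dense enough to make late updates unlikely. The extra coin limits the cost of those late cycles.

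Every age with $f(\Delta)\ge p$ appears in (3). The policy therefore follows both design guidelines of [1]: it is reactive and capped.

## VI. A Stateless Policy for Linear Staleness Cost

In this section $f(\Delta)=\Delta$ and $R=2/\sqrt\pi$. The ages found by all requests of a cycle have expected sum $\lambda\mathbb E[T(T+1)/2]$. Under a stateless policy, the last request pays $p$ instead of $T$. Therefore

$$C^\sigma(\lambda)=\frac{mp+\mathbb E[T^2]/2}{\mathbb ET}-m+\frac12.\tag{4}$$

We first solve a continuous analogue of the design problem. Define

$$u(r)=r-\frac{r^2}{3}+\frac{2r^3}{9},\qquad g(y)=\begin{cases}u(\sqrt{2y}),&0\le y\le1/2,\\ y+7/18,&y>1/2.\end{cases}$$

The function $g$ is concave, with $g(0)=0$ and $g'\ge1$.

**Lemma 2.** *Let $Y$ be exponential with mean $\mu>0$, and let $c=\sqrt{\mu^2+2\mu}-\mu$. Then*

$$\mu+\tfrac12\mathbb E[g(Y)^2]\le(\mu+Rc)\,\mathbb E[g(Y)].$$

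The proof is in Appendix B. The leading term $\sqrt{2y}$ of $g$ produces the constant $R=1/\Gamma(3/2)$ as $\mu\to0$. The other terms keep the inequality valid for every $\mu$.

For $p>4$, put $\hat p=p-1/2$. Let $G_k$ be a sum of $k$ independent unit exponentials, and define

$$x_k=\mathbb E\big[\hat p\,g(G_k/\hat p)\big].\tag{5}$$

Since $g'\ge1$, we have $x_1\ge1$ and $x_{k+1}-x_k\ge1$.

**Theorem 2.** *Let $f(\Delta)=\Delta$. For every $p>0$ there is a stateless policy with $\mathcal R(\sigma)\le2/\sqrt\pi$. For $p\le4$ a fixed threshold suffices. For $p>4$ one can take $t_k=\lfloor x_k+U\rfloor$, with one uniform $U\in[0,1)$ drawn per cycle. Moreover, for $p>4$ the deterministic triggers $t_k=\lceil x_k\rceil$ satisfy*

$$C^\sigma(\lambda)\le\frac{2}{\sqrt\pi}\,C^*(\lambda)+1\qquad\text{for all }\lambda\in(0,1].$$

The proof is in Appendix C. It uses the fact that $G_K$ is exponential, so that (5) transfers Lemma 2 to discrete time by conditioning on $K$.

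*Remark 1:* Meyerson's rule does not attain this constant. At $\lambda=32/p$, its rescaled cycle length $T/p$ converges, with second moments, to a variable with hazard rate $32\min\{t,1\}$. By (2) and (4), its ratio at this rate has a limit within $10^{-4}$ of $(8R-1)/(\sqrt{65}-1)=1.1366\ldots$

## VII. Lower Bound and the Value of Recording Requests

We prove the lower bound for a larger class, which allows timers and some recording.

**Definition 2 ($n$-hit Policies).** Each cycle starts with an empty memory and a fresh random seed. Before each slot, the server chooses one of three actions:

- *update*, whether or not a request arrives;
- *skip*, in which case any request is served locally and leaves no trace;
- *watch*, in which case a request is recorded and called a hit.

On a hit the server may update, and on the $n$-th hit of the cycle it must. Decisions may depend on the seed, the AoI and the ages of the cycle's hits, but not on $\lambda$. Let $\Pi_n$ be the class of these policies.

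Thus at most $n-1$ requests are recorded between updates, with no limit on memory size. Stateless policies belong to $\Pi_1$.

**Theorem 3.** *Fix $\beta>0$ and $n\ge1$. Let $f(\Delta)=\Delta^\beta$ and $\gamma=1/(\beta+1)$. Let $p\to\infty$, and let $\lambda_0=\lambda_0(p)$ satisfy $\lambda_0\to0$ and $p\lambda_0^\beta\to\infty$. Then*

$$\inf_{\sigma\in\Pi_n}\ \sup_{\lambda_0\le\lambda\le1}\frac{C^\sigma(\lambda)}{C^*(\lambda)}\ \longrightarrow\ R_{n,\beta}:=\frac{n^\gamma\,\Gamma(n)}{\Gamma(n+\gamma)}.$$

*The limit is attained by watching the ages $k+\lfloor((1+1/\beta)pk/n)^\gamma\rfloor$, $k\ge1$, and updating at the $n$-th hit.*

The proof is in Appendix D. Everything a cycle reveals about $\lambda$ is contained in the number of watched slots needed for $n$ hits. We average over a log-uniform rate and optimize separately for each value of this number. The condition $p\lambda_0^\beta\to\infty$ says that an optimal cycle contains many requests.

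Theorem 2 and the case $n=\beta=1$ of Theorem 3 give the following.

**Corollary 1.** *For $f(\Delta)=\Delta$, the infimum of $\mathcal R(\sigma)$ over stateless policies is at most $2/\sqrt\pi$ for every $p$, and tends to $2/\sqrt\pi$ as $p\to\infty$.*

The two staleness costs studied in [1] illustrate Theorem 3.

**Example 1 (Linear cost).** For $n=1$ the triggers are $k+\lfloor\sqrt{2pk}\rfloor$. The limiting ratios for $n=1,2,4$ are about $1.128$, $1.064$ and $1.032$. These policies use counters of zero, one and two bits.

**Example 2 (Quadratic cost).** For $n=1$ the triggers are $k+\lfloor(3pk/2)^{1/3}\rfloor$, and the limiting ratio is $1/\Gamma(4/3)\approx1.120$. For $n=2$ it is about $1.058$.

*Remark 2:* The lower bound is proved for one cycle with a random rate; see (15). Suppose the rate is redrawn from that log-uniform law at every update, and the benchmark charges each request $C^*(\lambda)$ at the current rate. Then the same bound holds for the expected cost of each cycle, even if the server remembers all earlier cycles.

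## VIII. Conclusion

We studied the tradeoff between data freshness and update cost under Bernoulli requests of unknown rate. Fixed thresholds lose an unbounded factor, while sparse triggers lose only a small constant. For linear staleness cost, the best constant valid for all update costs is exactly $2/\sqrt\pi$.

We have not determined the best constant valid for all staleness costs. By Theorems 1 and 3, it lies between $\max_{0<\gamma<1}1/\Gamma(1+\gamma)>1.129$ and $3/2$.

## Appendix

### A. Proof of Theorem 1

Let $\mathcal A$ be the set of ages (3), and let $A_t=|\mathcal A\cap[1,t]|$. Write $f_t=f(t)$. Put $m_t=\phi(f_t)/(p-f_t)$ if $f_t<p$, and $m_t=\infty$ otherwise.

By (2), $t\ge\tau^*(\lambda')$ if and only if $m_t\ge1/\lambda'$. If $t\notin\mathcal A$, the next element of $\mathcal A$ is given by the second term in (3). Hence

$$A_t\le\tfrac23m_t\ \text{ for all }t,\qquad A_t+1>\tfrac23m_t\ \text{ for }t\notin\mathcal A.\tag{6}$$

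In particular, $f_t<p$ outside $\mathcal A$.

Let $q_t$ be the update probability at age $t$. A request at that age costs $\chi_t=q_tp+(1-q_t)f_t\le p$ in expectation. Outside $\mathcal A$ we also have $\chi_t\le\frac43f_t$. The cycle reaches age $t$ with probability

$$S_t=(1-\lambda)^{A_{t-1}}W_t,\qquad W_t=\prod_{1\le j<t,\ j\notin\mathcal A}\Big(1-\frac{\lambda f_j}{3p}\Big).$$

Fix $\lambda$, and let $c=C^*(\lambda)$ and $e_t=\frac32c-\chi_t$. We must show that $\sum_t\lambda S_te_t\ge0$. This is immediate if $\frac32c\ge p$, so assume $c<\frac23p$. Define

$$\delta=p-c=\lambda\phi(c),\qquad\theta=\tau^*(\lambda)-1,\qquad s=(1-\lambda)^{A_\theta}.$$

**Step 1): Ages up to $\theta$.** We claim that $\sum_{t\le j}e_t\ge0$ for every $j\le\theta$. Let $x=f_j<c$. If $x=0$, then $A_j=0$ and the claim is clear.

Otherwise, for $t_k\le j$, the monotonicity of $\phi(x)/x$ gives $\frac32k\le m_{t_k}\le m_jf_{t_k}/x$. Thus

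$$\sum_{k:\,t_k\le j}(x-f_{t_k})\le x\sum_{1\le k\le2m_j/3}\Big(1-\frac{3k}{2m_j}\Big)\le\frac{xm_j}{3}.$$

For $t\le j$, we have $e_t\ge\frac43(x-f_t)$ outside $\mathcal A$ and $e_t\ge-(p-\frac32x)$ on $\mathcal A$. Since $\sum_{t\le j}(x-f_t)=m_j(p-x)$, it follows that

$$\sum_{t\le j}e_t\ge\tfrac43m_j\big(p-\tfrac43x\big)-\tfrac23m_j\big(p-\tfrac32x\big)=m_j\big(\tfrac23p-\tfrac79x\big)\ge0.$$

By Abel summation, the partial sums of $(1-\lambda)^{A_{t-1}}e_t$ up to $\theta$ are also nonnegative. A second Abel summation, with the non-increasing weights $W_t$, gives

$$\sum_{t\le\theta}\lambda S_te_t\ge W_{\theta+1}\sum_{t\le\theta}\lambda(1-\lambda)^{A_{t-1}}e_t\ge W_{\theta+1}\Big[H-(1-s)\big(p-\tfrac32c\big)\Big],\tag{7}$$

where

$$H=\lambda\sum_{t\le\theta,\ t\notin\mathcal A}(1-\lambda)^{A_t}\big(\tfrac32c-\tfrac43f_t\big).$$

**Step 2): A lower bound on $H$.** For $t\le\theta$, let $y_t=\frac23\phi(f_t)/\phi(c)$. By (6) and convexity,

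$$\lambda A_t\le y_t\le\frac{2f_t}{3c}<\frac23.\tag{8}$$

Bernoulli's inequality gives $H\ge H_1-H_2$. Here $H_1$ is the sum of $\lambda(1-y_t)(\frac32c-\frac43f_t)$ over all $t\le\theta$, and $H_2$ is the same sum restricted to $\mathcal A$.

Let $w_t=1-f_t/c\in(0,1]$, so that $\delta=\lambda c\sum_{t\le\theta}w_t$. Then

$$H_1-\tfrac54\delta=\frac{\lambda c}{\sum_{t\le\theta}w_t}\sum_{j,t\le\theta}\kappa(w_j,w_t),$$

where $\kappa(a,b)=(\frac16+\frac43b)\big(a-\frac23(a-b)^+\big)-\frac54ab$. For $0\le b\le a\le1$,

$$18\,[\kappa(a,b)+\kappa(b,a)]=a+5b-13ab+16b^2\ge(a-4b)^2\ge0.$$

Therefore $H_1\ge\frac54\delta$.

The function $(1-y)(\frac32-2y)$ is positive and decreasing on $[0,\frac23]$. By (8), the age $t_k$ contributes at most $\lambda c(1-\lambda k)(\frac32-2\lambda k)$ to $H_2$, and only indices with $\lambda k<\frac23$ occur. Hence

$$H_2\le c\int_0^{2/3}(1-y)\big(\tfrac32-2y\big)\,dy=\tfrac{34}{81}c<\tfrac c2.$$

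If $\lambda>\frac23$, then (8) forces $A_\theta=0$, so $H\ge\frac32\delta$ directly. In summary,

$$H+\tfrac c2\ge\begin{cases}\frac54\delta,&\lambda\le\frac23,\\[2pt] \frac32\delta,&\lambda>\frac23.\end{cases}\tag{9}$$

**Step 3): Ages beyond $\theta$.** Define

$$\eta=\sup_{k\ge1}\ (1-\lambda)^{k-1}\Big(1-\frac1{\lambda k}\Big)^+.$$

Consider $t\notin\mathcal A$ with $f_t>\frac32c$, and let $k=A_t+1$. By (6) and $\phi(f_t)\ge f_t\phi(c)/c$,

$$1-\frac1{\lambda k}\ge1-\frac{3c(p-f_t)}{2f_t\delta}\ge\frac p\delta\Big(1-\frac{3c}{2f_t}\Big).$$

Since $\lambda f_tW_t=3p(W_t-W_{t+1})$, we obtain

$$\lambda S_t\big(f_t-\tfrac32c\big)\le3\eta\delta\,(W_t-W_{t+1}).$$

Also $\sum_{t>\theta}\lambda S_tq_t=S_{\theta+1}=sW_{\theta+1}$. Writing $e_t=q_t(\frac32c-p)+(1-q_t)(\frac32c-f_t)$ and summing gives

$$\sum_{t>\theta}\lambda S_te_t\ge-W_{\theta+1}\Big[s\big(p-\tfrac32c\big)+3\eta\delta\Big].$$

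Adding (7) yields

$$\sum_t\lambda S_te_t\ge W_{\theta+1}\Big[H+\tfrac c2-(1+3\eta)\delta\Big].\tag{10}$$

**Step 4): Bounding $\eta$.** The term $k=1$ vanishes. For $y>0$ we have $1-1/y\le4y^2/27$. Maximizing $\lambda^2(1-\lambda)^{k-1}$ then bounds the $k$-th term, for $k\ge2$, by

$$\frac{16}{27}\cdot\frac{k^2(k-1)^{k-1}}{(k+1)^{k+1}}.$$

This expression decreases in $k$, because its logarithmic derivative is $\frac2k-\ln\frac{k+1}{k-1}<0$. It equals $\frac1{12}$ at $k=3$ and is below $\frac16$ at $k=2$. For $k=2$ and $\lambda\le\frac23$, we also have

$$\frac1{12}-(1-\lambda)\Big(1-\frac1{2\lambda}\Big)=\frac{(2-3\lambda)(3-4\lambda)}{12\lambda}\ge0.$$

Thus $\eta\le\frac1{12}$ for $\lambda\le\frac23$, and $\eta\le\frac16$ always. By (9), the right side of (10) is nonnegative. ∎

### B. Proof of Lemma 2

Let $z=\sqrt{2\mu}$. The variable $\sqrt{2Y}$ exceeds $r$ with probability $e^{-r^2/z^2}$, and its $j$-th moment is $z^j\Gamma(1+j/2)$. Put

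$$v(r)=u'(r)-r=(1-r)(1-2r/3).$$

Let $D$ be the right side of the claimed inequality minus its left side. Expressing the expectations through tail probabilities gives

$$D=\int_0^1(Rc-u)\,v\,e^{-r^2/z^2}\,dr-\mu(1-Rc).\tag{11}$$

Let $D_u$ be the same difference with $u(\sqrt{2Y})$ in place of $g(Y)$. It satisfies (11) with the integral extended to $[0,\infty)$. All decimal coefficients below are rounded in the safe direction.

**Case 1): $z\le0.8$.** Here $Rc<8/9\le u(r)$ for $r\ge1$. The function $v$ is negative only on $(1,3/2)$, where $|v|\le1/24$ and $u(r)\le r$. Hence

$$D\ge D_u-\frac1{24}\int_1^\infty re^{-r^2/z^2}dr=D_u-\frac{z^2}{48}e^{-1/z^2}\ge D_u-\frac{z^6}{12e^2},$$

where the last step uses $x^2e^{-x}\le4e^{-2}$.

The moment formula gives

$$D_u=cz\Big(1-\frac{Rz}{3}+\frac{z^2}{3}\Big)-z^2+\frac{z^3}{R}-\frac{13z^4}{18}+\frac{4z^5}{9R}-\frac{4z^6}{27}.$$

The parenthesis lies in $(0,1]$, and $c/z\ge1-z/2+z^2/8-z^4/128$. Therefore

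$$\begin{aligned}\frac{D}{z^3}\ge{}&\Big(\frac1R-\frac12-\frac R3\Big)+\Big(\frac R6-\frac{19}{72}\Big)z+\Big(\frac4{9R}-\frac16-\frac R{24}\Big)z^2\\&+\Big(\frac1{24}-\frac1{128}-\frac4{27}-\frac1{12e^2}\Big)z^3\\ \ge{}&0.0101-0.0759z+0.18z^2-0.1256z^3.\end{aligned}$$

The last cubic has its only local minimum at $z=0.314\ldots$ Its values there, at $0$ and at $0.8$ all exceed $10^{-4}$. Thus $D>0$.

**Case 2): $z\ge0.8$.** Let $\ell=1/\mu\le25/8$. Then $c=2/(1+\sqrt{1+2\ell})$ and $Rc>0.61$. From

$$\int_0^1r^jv\,dr=\frac{j+7}{3(j+1)(j+2)(j+3)}$$

we obtain

$$\int_0^1uv\,dr\le0.1007,\qquad\int_0^1r^2uv\,dr\ge0.0246,\qquad\int_0^1r^4(0.61-u)v\,dr>0.$$

Write $e^{-x}=1-x+x^2\psi(x)$, where $\psi(x)=\int_0^1(1-s)e^{-sx}ds$ is positive and decreasing. Let $r_*$ be the zero of the decreasing function $Rc-u$ in $[0,1]$, or $1$ if there is none. Then

$$\int_0^1(Rc-u)\,v\,r^4\,\psi(\ell r^2/2)\,dr\ge\psi(\ell r_*^2/2)\int_0^1(Rc-u)\,v\,r^4\,dr\ge0.$$

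So replacing the exponential in (11) by $1-\ell r^2/2$ gives a lower bound:

$$\ell D\ge Rc\Big(1+\frac{7\ell}{18}-\frac{\ell^2}{40}\Big)-\big(1+0.1007\ell-0.0123\ell^2\big).$$

For $\ell\le3/2$, the tangent bound $2/c\le2.25+0.5\ell$ gives

$$2\ell D/c\ge0.006+0.15\ell-0.08\ell^2>0.$$

For $3/2\le\ell\le25/8$, the tangent bound $2/c\le2.45+0.4\ell$ gives

$$2\ell D/c\ge-0.194+0.23\ell-0.067\ell^2+0.0049\ell^3.$$

This cubic is concave on the interval and exceeds $0.01$ at both endpoints. ∎

### C. Proof of Theorem 2

**Step 1): The benchmark.** Assume $p>4$. Under a threshold, $T=\tau-1+K$ has variance $m^2-m$. By (4) and the AM–GM inequality,

$$C^*(\lambda)\ge c_0+\tfrac12,\qquad c_0=\sqrt{m^2+2m\hat p}-m.\tag{12}$$

**Step 2): Conditioning on $K$.** Take $(G_k)$ independent of $K$, and let $Z=\hat p\,g(G_K/\hat p)$. Then $x_K=\mathbb E[Z\mid K]$. Since $g'\ge1$, we have $\operatorname{Var}(Z\mid K=k)\ge\operatorname{Var}(G_k)=k$. Hence $\mathbb E[x_K^2]\le\mathbb E[Z^2]-m$.

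The variable $G_K$ is exponential with mean $m$. Lemma 2 with $\mu=m/\hat p$ therefore gives

$$mp+\tfrac12\mathbb E[x_K^2]\le m\hat p+\tfrac12\mathbb E[Z^2]\le(m+Rc_0)\,\mathbb E[x_K].\tag{13}$$

**Step 3): Rounding.** Concavity of $g$ makes $x_1$ non-decreasing in $\hat p$. At $\hat p=7/2$,

$$x_1=1+\frac72\int_0^1v\,e^{-7r^2/4}\,dr\ge1+\frac72\Big(\frac7{18}-\frac7{80}\Big)>2.$$

For $T=\lfloor x_K+U\rfloor$, we thus have $\mathbb ET=\mathbb Ex_K>2$ and $\mathbb E[T^2]\le\mathbb E[x_K^2]+\frac14$. Since $R>9/8$, Eqs. (4), (12) and (13) give

$$C^\sigma(\lambda)\le Rc_0+\tfrac12+\tfrac1{16}\le R\big(c_0+\tfrac12\big)\le RC^*(\lambda).$$

For $T=\lceil x_K\rceil$, we have $T\ge x_K$ and $T^2\le x_K^2+2T$. The same equations give $C^\sigma(\lambda)\le Rc_0+\frac32\le RC^*(\lambda)+1$.

**Step 4): Small update costs.** For $p\le1$, threshold 1 is optimal at every rate. For $1<p\le4$, we have $\tau^*(\lambda)\le4$, and threshold 2 is no worse than threshold 1. By (1), it is within a factor $9/8$ of thresholds 3 and 4 provided that

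$$p+(19-7p)\lambda+11\lambda^2\ge0,\qquad p+(46-15p)\lambda+30\lambda^2\ge0.$$

Both expressions are affine in $p$. They are nonnegative at $p=0$ and have negative discriminant at $p=4$. ∎

### D. Proof of Theorem 3

Let $F(x)=x^{\beta+1}/(\beta+1)$ and $\alpha=1+1/\beta$, so that $1/\alpha=1-\gamma$. Young's inequality states that $yx-F(x)\le y^\alpha/\alpha$ for $x,y\ge0$. All asymptotics below are uniform in $\lambda\in[\lambda_0,1]$.

**Step 1): The benchmark.** Define

$$c_\lambda=\min_{x>0}\frac{p+\lambda F(x)}{\lambda x}=(\alpha pm)^{1/\alpha}.$$

The minimizer is $x^*=(\alpha pm)^\gamma$, which tends to infinity. The assumption $p\lambda_0^\beta\to\infty$ gives $c_\lambda=o(p)$ and $m=o(x^*)$.

We have $F(\tau-1)\le\sum_{t<\tau}t^\beta\le F(\tau)$. The first bound and (1) give $1/C^*(\lambda)\le1/p+1/c_\lambda$. The second, at $\tau=\lceil x^*\rceil$, gives $C^*(\lambda)\le(1+o(1))c_\lambda$. Thus $C^*(\lambda)=(1+o(1))c_\lambda$.

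**Step 2): Achievability.** Let $K$ be the index of the $n$-th success in independent Bernoulli($\lambda$) trials, so $\mathbb EK=nm$. With $(G_k)$ as before, $G_K$ has the law of $mG_n$, and $\mathbb E[G_K\mid K]=K$. Jensen's inequality gives

$$\mathbb E[K^\gamma]\ge m^\gamma\,\frac{\Gamma(n+\gamma)}{\Gamma(n)},\qquad\|K\|_{\beta+1}=O(m).$$

Let $V=(\alpha pK/n)^\gamma$. Then $\|V\|_{\beta+1}=x^*$ and $\mathbb EV\ge x^*/R_{n,\beta}$. The stated policy has $V\le T$ and $T+1\le V+2K$. By Minkowski's inequality,

$$C^\sigma(\lambda)\le\frac{pm+\mathbb EF(T+1)}{\mathbb ET}\le(1+o(1))\,R_{n,\beta}\,\frac{pm+F(x^*)}{x^*}=(1+o(1))\,R_{n,\beta}\,c_\lambda.$$

**Step 3): What a cycle reveals.** Fix any $\sigma\in\Pi_n$, and let $N$ be the number of skipped slots in a cycle. Let $J_\lambda$ and $M_\lambda$ be the expected cost and the expected number of requests of the cycle.

Skipping is decided before the slot is seen, and skipped slots have distinct positive ages. At most $n$ requests fall in the other slots. Hence

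$$J_\lambda\ge p+\lambda\,\mathbb E_\lambda F(N),\qquad M_\lambda\le n+\lambda\,\mathbb E_\lambda N.\tag{14}$$

List the request indicators of the successive watched slots, and continue the list with fresh trials after the cycle ends. This is an i.i.d. Bernoulli sequence, independent of the seed. The index $K$ of its $n$-th success has law

$$P_\lambda(k)=\binom{k-1}{n-1}\lambda^n(1-\lambda)^{k-n},\qquad k\ge n.$$

The variable $N$ is determined by the seed and the first $K$ indicators. Given $K=k$, all arrangements of the earlier successes are equally likely. So the conditional law of $N$ given $K=k$ does not depend on $\lambda$.

Define

$$a_k=\int_{\lambda_0}^1P_\lambda(k)\,d\lambda,\qquad b_k=\int_{\lambda_0}^1P_\lambda(k)\,\lambda^{-1/\alpha}\,d\lambda.$$

Fix $0<\rho<R_{n,\beta}$. Since $\rho c_\lambda N-F(N)$ is bounded above, we may exchange the sum and the integral and apply Young's inequality:

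$$\begin{aligned}\int_{\lambda_0}^1\mathbb E_\lambda[\rho c_\lambda N-F(N)]\,d\lambda&=\sum_k\mathbb E\big[\rho(\alpha p)^{1/\alpha}b_kN-a_kF(N)\,\big|\,K=k\big]\\&\le p\rho^\alpha\sum_kb_k^\alpha a_k^{1-\alpha}.\end{aligned}$$

With $L=\ln(1/\lambda_0)$, Eq. (14) now gives

$$\frac1p\int_{\lambda_0}^1(J_\lambda-\rho c_\lambda M_\lambda)\,\frac{d\lambda}{\lambda}\ge(1-o(1))L-\rho^\alpha\sum_kb_k^\alpha a_k^{1-\alpha}.\tag{15}$$

**Step 4): Evaluating the sum.** Over $[0,1]$, the integrals defining $a_k$ and $b_k$ become

$$\bar a_k=\frac n{k(k+1)},\qquad\bar b_k=\frac{\Gamma(n+\gamma)}{\Gamma(n)}\cdot\frac{\Gamma(k)}{\Gamma(k+1+\gamma)}.$$

Consequently $\bar b_k^{\,\alpha}\bar a_k^{\,1-\alpha}\sim R_{n,\beta}^{-\alpha}/k$ as $k\to\infty$.

Fix $\epsilon\in(0,1)$. For $k\le\epsilon/\lambda_0$, we have $b_k\le\bar b_k$ and

$$\bar a_k-a_k\le\frac{k^{n-1}\lambda_0^{n+1}}{n+1}\le\epsilon^2\,\bar a_k.$$

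These indices contribute at most $(1+o(1))(1-\epsilon^2)^{1-\alpha}R_{n,\beta}^{-\alpha}L$ to the sum.

By the Hölder and Markov inequalities, the remaining indices contribute at most

$$\int_{\lambda_0}^1\Pr\nolimits_\lambda\big(K>\epsilon/\lambda_0\big)\,\frac{d\lambda}{\lambda}\le\int_{\lambda_0}^1\frac{n\lambda_0}{\epsilon\lambda^2}\,d\lambda\le\frac n\epsilon.$$

Choose $\epsilon$ so that $(\rho/R_{n,\beta})^\alpha(1-\epsilon^2)^{1-\alpha}<1$. Since $L\to\infty$, the right side of (15) is positive for all large $p$, uniformly in $\sigma$. Hence $C^\sigma(\lambda)=J_\lambda/M_\lambda>\rho c_\lambda$ for some $\lambda\in[\lambda_0,1]$. Applying Step 1 and letting $\rho\uparrow R_{n,\beta}$ proves the lower bound. ∎
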